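# The price of the angle condition in conjugate gradient and other descent methods for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many conjugate gradient methods keep the cosine of the angle between the search direction and the negative gradient above a constant $\gamma$. We prove that this safeguard, combined with the Armijo condition, rules out acceleration on smooth strongly convex functions. For fixed $\gamma$, a fixed Armijo parameter and a large condition number $\kappa$, one explicit function of $O(\kappa^{5/8})$ variables forces $\Omega(\kappa^{5/8})$ iterations before the error is halved. The directions may be arbitrary linear combinations of the gradients at the iterates. The bound also holds under a summed form of the two conditions, and for that larger class it is attained up to one logarithm. For the pointwise conditions with small fixed $\gamma$, a three-term method that knows the curvature bounds halves the error in $O(\kappa^{2/3}\ln\kappa)$ iterations. If $\gamma$ may depend on $\kappa$, then, up to logarithmic factors, the complexity $\sqrt\kappa$ is attainable with the standard Wolfe line search exactly when $\gamma=O(\kappa^{-1/4})$.

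**Keywords:** conjugate gradient method; three-term direction; angle condition; line search; iteration complexity

**AMS Subject Classifications:** 90C25; 90C30; 90C60

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^{d}, \tag{1}$$

where $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz continuous. Write $\kappa=L/\mu$, $f^*=\min f$ and $\Delta_0=f(x_0)-f^*$.

A line search method sets $x_{k+1}=x_k+\alpha_kd_k$. Let $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The standard Wolfe conditions, with $0<\delta<\sigma<1$, are

$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k, \tag{2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{3}$$

Inequality (2) alone is the Armijo condition.

Classical conjugate gradient methods combine $g_{k+1}$ and $d_k$ [1,2]. The three-term methods of [3,4] take

$$d_{k+1}\in\operatorname{span}\{g_{k+1},s_k,y_k\} \tag{4}$$

and are built around a sufficient descent inequality. Deng and Wan [5] reversed this priority. They chose the coefficients to satisfy a secant form of the Dai–Liao condition [6], and did not impose sufficient descent as a design requirement. Their choice raises a general question: can a descent safeguard, in itself, limit the speed of a method?

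Sufficient descent can be achieved by rescaling any descent direction. It restricts the direction once it is paired with a bound $\|d_k\|\le C\|g_k\|$. The pair gives the *angle condition*

$$-g_k^Td_k\ge\gamma\|g_k\|\|d_k\|,\qquad 0<\gamma\le1. \tag{5}$$

This is the classical route to global convergence [7], and it is often enforced by restarts [8]. With (2) and (3), it yields $O(\kappa)$ iterations per halving of the error. The optimal order for first-order methods is $\sqrt\kappa$ [9].

The known obstructions to acceleration concern particular recurrences. Das Gupta et al. [10] give examples on which the Polak–Ribière–Polyak and Fletcher–Reeves methods do no better than steepest descent. Karimi and Vavasis [11] recover the optimal rate by switching to Nesterov's method. The heavy-ball method is not accelerated with constant [12] or predetermined [13] parameters. Kuruzov et al. [14] prove lower bounds for exact subspace methods whose memory is fixed in advance.

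In this article we assume no recurrence. We require only that

$$x_{k+1}\in x_0+\operatorname{span}\{g_0,\dots,g_k\}. \tag{6}$$

The coefficients may have any sign, may be random, and may be chosen with full knowledge of $f$. Conditions (2) and (5) imply $f(x_k)-f(x_{k+1})\ge\delta\gamma\|g_k\|\|s_k\|$, which is the descent condition of Absil et al. [15]. Summation gives

$$\sum_{k<N}\|g_k\|\|s_k\|\le\Gamma\Delta_0 \tag{7}$$

with $\Gamma=1/(\delta\gamma)$. Condition (7) is weaker, since it permits some bad angles and some increases of $f$.

We say that the error is *halved* at iteration $N$ if $f(x_N)-f^*\le\Delta_0/2$. Our results are as follows.

1. If $\delta\gamma\kappa^{1/4}\ge140$, there is one function, in dimension $O(\kappa^{5/8})$, on which every sequence satisfying (2), (5) and (6) needs $\Omega(\sqrt{\delta\gamma}\,\kappa^{5/8})$ iterations to halve the error (Corollary 4.1).
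2. Let $\kappa$ be large, and let $\Gamma$ lie between an absolute constant and $\kappa^{1/5}$. Under (6) and (7), the best worst-case halving time over all dimensions is $(\kappa/\Gamma)^{5/8}$, up to a factor $O(\ln\kappa)$ (Corollary 4.2).
3. For fixed $\delta,\sigma$ and large $\kappa$, a method of the form (4) satisfies (5) with $\gamma=\kappa^{-1/4}/8$. It halves the error in $O(\sqrt\kappa\ln^2\kappa)$ iterations under any standard Wolfe line search (Theorem 3.1). By the first result, the exponent $1/4$ cannot be lowered.

Both upper bounds use the values of $\mu$ and $L$.

Section 2 presents the two algorithms, and Section 3 establishes their convergence rates. Section 4 contains the lower bound and can be read independently. Section 5 lists what remains open.

## 2. Algorithms: a safeguarded three-term method and an extrapolated proximal method

Dividing $f$ by $L$ does not affect (2)–(7). In Sections 2 and 3 we therefore take $L=1$ and $\mu=1/\kappa$.

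Both algorithms are based on an affine function $\ell\le f$ that is a convex combination of linearizations of $f$. We denote its gradient by $m$, and its error at the current point by $e=f(x)-\ell(x)\ge0$.

The first algorithm moves along $-m$ when the angle allows it, and otherwise takes a step close to steepest descent. Its update of $m$ is the aggregation rule of conjugate subgradient and bundle methods [16,17]. Averaged minorants were combined with line searches to obtain acceleration in [18].

**Algorithm 2.1**

*Step 1.* Choose $Z$ with $4/\delta\le Z\le\kappa^{1/4}$, and put
$$\rho=(\kappa Z^2)^{1/3},\qquad b=\delta(1-\sigma)/16,\qquad K=32\rho^2/b.$$
Set $x=x_0$, $m=g_0$ and $e=0$.

*Step 2.* If $g(x)=0$, stop. Otherwise compute $S=(\|m\|^2+2e/K)^{1/2}$.

*Step 3.* If $\|g(x)\|>ZS$, take one Wolfe step along $m-g(x)$. Call the new point $x^+$ and go to Step 5.

*Step 4.* Take successive Wolfe steps along $-m$, shortening a step if necessary so that the sum $t$ of the step sizes does not exceed $\rho$. Stop at the first new point $x^+=x-tm$ at which
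$$t\ge\rho,\qquad\text{or}\qquad m^Tg(x^+)\le S^2/4,\qquad\text{or}\qquad\|g(x^+)\|>2ZS. \tag{8}$$

*Step 5.* Put $g^+=g(x^+)$ and $\tilde e=e+f(x^+)-f(x)-m^T(x^+-x)$. Choose $\theta\in[0,1]$ to minimize
$$\Phi(\theta)=(1-\theta)\tilde e+\tfrac K2\|(1-\theta)m+\theta g^+\|^2. \tag{9}$$
Set $m:=(1-\theta)m+\theta g^+$, $e:=(1-\theta)\tilde e$ and $x:=x^+$. Return to Step 2.

Each line search counts as one iteration, and one pass through Steps 2–5 is called a *cycle*. When $Z=\kappa^{1/4}$, the shortening in Step 4 may be omitted. Every step then satisfies both (2) and (3).

The second algorithm is designed for (7). It is an accelerated proximal point method [19] with an inner first-order solver, as in [20]. Its proximal parameters are larger than acceleration alone would require, so that the long steps start, on average, from points with small gradients.

**Algorithm 2.2**

*Step 1.* Choose $\Lambda\in[1,\kappa^{1/5}]$. Set $p_0=x_0$, $m_0=0$ and $j=1$.

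*Step 2.* Put $\rho_j=\Lambda(j+1)$, $\tau_j=2\Lambda+\sqrt{j-1}$ and $\theta_j=\tau_j/\rho_j$. Define
$$c_j=p_{j-1}-(\rho_j-\tau_j)m_{j-1},\qquad \varphi_j(x)=f(x)+\frac{\|x-c_j\|^2}{2\tau_j},$$
and set $p=c_j$.

*Step 3.* If $\tau_j\|\nabla\varphi_j(p)\|\le\|g(p)\|/(16j^2)$, go to Step 5.

*Step 4.* Set $a_0=v_0=p$ and $J=\lceil6\sqrt{\tau_j}\rceil$. For $0\le i<J$, with $\lambda_i=2/(i+2)$, compute
$$w_i=(1-\lambda_i)a_i+\lambda_iv_i,\quad v_{i+1}=v_i-\frac{\nabla\varphi_j(w_i)}{2\lambda_i},\quad a_{i+1}=(1-\lambda_i)a_i+\lambda_iv_{i+1}.$$
Set $p:=a_J$ and return to Step 3.

*Step 5.* Set $p_j=p$, $G_j=g(p_j)$ and $m_j=(1-\theta_j)m_{j-1}+\theta_jG_j$. Increase $j$ by one and return to Step 2.

The iterates $x_k$ of Algorithm 2.2 are all the points at which a gradient is evaluated, in order of evaluation. They satisfy (6).

## 3. Global convergence

Throughout this section we make the following assumption.

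**Assumption 3.1** *The function $f$ is $(1/\kappa)$-strongly convex with $\kappa\ge2$, and its gradient is $1$-Lipschitz continuous.*

**Lemma 3.1** *Let $\ell\le f$ be affine with gradient $m$, and let $e=f(x)-\ell(x)$. Then*
$$f(x)-f^*\le2e+2\kappa\|m\|^2,\qquad\|g(x)-m\|^2\le2e.$$

*Proof* Let $x^*$ be the minimizer and $\Delta=f(x)-f^*$. Since $f^*\ge\ell(x^*)$ and $\|x-x^*\|^2\le2\kappa\Delta$,
$$\Delta\le e+\|m\|\sqrt{2\kappa\Delta}\le e+\Delta/2+\kappa\|m\|^2.$$
For the second inequality, note that a unit gradient step lowers the nonnegative function $f-\ell$ by at least $\|g(x)-m\|^2/2$. □

**Lemma 3.2** *The iterations of Algorithm 2.1 satisfy (2), (4), (6), and (5) with $\gamma=1/(8Z)$. A cycle has at most $1+\ln(4Z)/\ln(1/\sigma)$ iterations.*

*Proof* By Lemma 3.1, $S>0$ unless $x$ is optimal. After Step 5, moving the pair $(e,m)$ further towards $(0,g(x))$ cannot lower $e+K\|m\|^2/2$. Hence, at the start of each cycle,
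$$m^Tg(x)\ge\|m\|^2+e/K\ge S^2/2.$$
This also holds in the first cycle.

Every iteration of Step 4 therefore starts with $m^Tg>S^2/4$, $\|g\|\le2ZS$ and $\|m\|\le S$, which gives (5). In Step 3 we have $\|m\|\le\|g\|/4$, so the cosine is at least $1/2$. By convexity, shortening a step preserves (2).

The first direction is $-g_0$. During a cycle, $m$ equals either $-d_k$ or $d_k+g_{k+1}-y_k$. The next direction is a combination of $m$ and $g_{k+1}$. This proves (4) and (6).

Finally, Step 4 starts with $m^Tg\le ZS^2$. By (3), each iteration except the last multiplies $m^Tg$ by at most $\sigma$, and leaves it above $S^2/4$. □

With the quantities of Step 2, define
$$\omega=\frac{8Z^2}{\delta\rho},\qquad \Psi=\frac K2S^2-b\|g(x)\|^2+\omega\,(f(x)-f^*).$$

**Lemma 3.3** *Each cycle of Algorithm 2.1 lowers $\Psi$ by at least $bZ^2S^2$.*

*Proof* Write $g=g(x)$ and $\Phi_0=KS^2/2=e+K\|m\|^2/2$. Let $\Phi^+$ be the minimum in (9), and let $\Omega=f(x)-f(x^+)\ge0$. The change of $\Psi$ is
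$$\Phi^+-\Phi_0-b\|g^+\|^2+b\|g\|^2-\omega\Omega. \tag{10}$$

Suppose first that Step 3 is used. The cosine is at least $1/2$, so (2) and (3) give $\Omega\ge\delta(1-\sigma)\|g\|^2/4=4b\|g\|^2$. Moreover,
$$\Omega\ge\tfrac\delta2\|g\|\|x^+-x\|\ge2\|m\|\|x^+-x\|.$$
Hence $\tilde e\le e-\Omega/2$. The choice $\theta=0$ shows that (10) is at most $-b\|g\|^2\le-bZ^2S^2$.

Now suppose that Step 4 is used, so that $\|g\|\le ZS$. Note that $\rho\ge Z^2$. Monotonicity and convexity give, respectively,
$$\tilde e\le e+tS^2,\qquad \tilde e\le e-t\,m^T(g^+-m). \tag{11}$$
If $t\le\rho$, the second inequality and the choice $\theta=t/K$ yield
$$\Phi^+\le\Phi_0+\frac{t^2}{2K}\|g^+-m\|^2\le\Phi_0+\frac b{32}\left(\|g^+\|^2+S^2\right). \tag{12}$$
By (2), we also have $\Omega\ge\delta tS^2/4$. In view of (8), four cases remain.

(i) If $t=\rho$, then $\omega\Omega\ge2Z^2S^2$. By (12), the change (10) is at most $(b/32+bZ^2-2Z^2)S^2$.

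(ii) If $t<\rho$ and $\|g^+\|>2ZS$, then (12) bounds (10) by $b(1/32+Z^2-31Z^2/8)S^2$.

(iii) If $t<\rho$ and $m^Tg^+\le S^2/4$, take $\theta=8\rho/K\le1$. By (11),
$$\Phi^+\le(1-\theta)(\Phi_0+\rho S^2)+\frac{\theta KS^2}4+\frac{K\theta^2}2\|g^+\|^2\le\Phi_0-\rho S^2+b\|g^+\|^2.$$
Thus (10) is at most $-(1-b)Z^2S^2$.

(iv) If $t>\rho$, the shortening was omitted, so $\rho=Z^2$ and $\omega\Omega\ge2tS^2$. By (11), $\Phi^+\le\Phi_0+tS^2$. Again (10) is at most $-(1-b)Z^2S^2$.

Each of these bounds is at most $-bZ^2S^2$. □

**Theorem 3.1** *Let Assumption 3.1 hold, and let $4/\delta\le Z\le\kappa^{1/4}$ and $0<\varepsilon<1$. Algorithm 2.1 satisfies (2), (4), and (5) with $\gamma=1/(8Z)$. It reaches $f(x_k)-f^*\le\varepsilon\Delta_0$ within*
$$C\,(\kappa/Z)^{2/3}\ln Z\,\ln(\kappa/\varepsilon)$$
*iterations, where $C$ depends only on $\delta$ and $\sigma$. For $Z=\kappa^{1/4}$ the bound is $O(\sqrt\kappa\ln\kappa\ln(\kappa/\varepsilon))$, and it holds with arbitrary standard Wolfe steps.*

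*Proof* Lemma 3.1 gives $\|g(x)\|^2\le4e+2\|m\|^2\le2KS^2$ and $f(x)-f^*\le(K+2\kappa)S^2$. Since $b\le1/16$ and $\omega\le8/\delta$,
$$\omega(f(x)-f^*)\le\Psi\le C\left(\frac{\rho^2}{Z^2}+\frac\kappa\rho\right)Z^2S^2=2C(\kappa/Z)^{2/3}Z^2S^2.$$
By Lemma 3.3, each cycle multiplies $\Psi$ by at most $1-c(Z/\kappa)^{2/3}$, where $c>0$ depends only on $\delta$ and $\sigma$. Initially $S^2=\|g_0\|^2\le2\Delta_0$, so
$$\Psi/\omega\le(1+K/\omega)\Delta_0=O(\kappa)\Delta_0.$$
Lemma 3.2 converts the number of cycles into the stated number of iterations. □

We next analyse Algorithm 2.2. In the rest of this section, $C$ denotes absolute constants.

**Lemma 3.4** *For each $j$, Steps 3 and 4 of Algorithm 2.2 take at most $C\sqrt{\tau_j}\ln(j\tau_j)$ iterations. They contribute at most $C\tau_j^2\|G_j\|^2$ to the sum in (7).*

*Proof* We drop the subscript $j$. The function $\varphi$ is $(1/\tau)$-strongly convex and has a $2$-Lipschitz gradient. Let $\hat x$ be its minimizer, and put $R=\|c-\hat x\|$ and $R'=\|p-\hat x\|$.

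Step 4 is Nesterov's method. Its standard estimate [21] states that, for $i\ge1$,
$$\tfrac14(i+1)^2\left(\varphi(a_i)-\varphi(\hat x)\right)+\|v_i-\hat x\|^2\le R'^2.$$
Hence all $a_i,v_i,w_i$ lie within distance $R'$ of $\hat x$, and $\|a_J-\hat x\|\le R'/2$.

We have $\tau\|\nabla\varphi(p)\|\le2\tau R'$ and $\|g(p)\|\ge R/\tau-R'$. The test in Step 3 is therefore passed once $R'\le R/(64j^2\tau^2)$. This proves the first claim.

The step leaving $w_i$ has length at most $4\lambda_iR'$. Also, $\|\nabla\varphi(w_i)\|=2\lambda_i\|v_{i+1}-v_i\|\le4\lambda_iR'$, and so
$$\|g(w_i)\|\le4\lambda_iR'+2R/\tau\le C\lambda_iR.$$
Since $\sum\lambda_i^2<\infty$, one pass through Step 4 contributes at most $CRR'$ to (7). As $R'$ is halved in each pass, the total is at most $CR^2$. Finally,
$$R\le\|p_j-c\|+\|p_j-\hat x\|\le\tau\|G_j\|+2\tau\|\nabla\varphi(p_j)\|\le2\tau\|G_j\|.\qquad\square$$

Define $\ell_j(x)=(1-\theta_j)\ell_{j-1}(x)+\theta_j\left(f(p_j)+G_j^T(x-p_j)\right)$. Since $\theta_1=1$ and $\theta_j\le1$, each $\ell_j$ is an affine minorant of $f$ with gradient $m_j$. Let $e_j=f(p_j)-\ell_j(p_j)$.

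**Lemma 3.5** *For every $n\ge1$,*
$$\sum_{j\le n}\rho_j\|m_j\|^2\le3\Delta_0,\qquad \tau_ne_n+\sum_{j\le n}\tau_j^2\|G_j\|^2\le C\Lambda\Delta_0.$$

*Proof* Put $r_j=\tau_j\nabla\varphi_j(p_j)$ and $u_j=m_j-m_{j-1}$. Then
$$p_j-p_{j-1}=-\rho_jm_j+r_j,\qquad G_j=m_{j-1}+\frac{u_j}{\theta_j}=m_j+\frac{1-\theta_j}{\theta_j}u_j. \tag{13}$$
As $1/\theta_j\le j$, both $\|G_j\|$ and $\|G_j-m_{j-1}\|$ are at most $j(\|m_j\|+\|m_{j-1}\|)$. By Step 3, both $|G_j^Tr_j|$ and $|(G_j-m_{j-1})^Tr_j|$ are then at most
$$\xi_j=\left(\|m_j\|^2+\|m_{j-1}\|^2\right)/8.$$

Let $K_j=\rho_j^2/\tau_j-\rho_j\ge0$. Since $\tau_j\ge2\Lambda$ is increasing, $K_{j+1}-K_j\le\rho_j$. Convexity and (13) give
$$f(p_{j-1})-f(p_j)\ge\rho_j\|m_j\|^2+\frac{K_j}2\left(\|m_j\|^2-\|m_{j-1}\|^2\right)-\xi_j.$$
Summation yields $\Delta_0\ge(1-\frac12-\frac18)\sum\rho_j\|m_j\|^2$, which proves the first claim.

Next put $E_1=0$ and $E_j=f(p_j)-\ell_{j-1}(p_j)$ for $j\ge2$. Then $e_j=(1-\theta_j)E_j$. By convexity,
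$$E_j\le e_{j-1}+(G_j-m_{j-1})^T(p_j-p_{j-1})\le e_{j-1}-\frac{\rho_j}{\theta_j}u_j^Tm_j+\xi_j. \tag{14}$$
For $j\ge2$ we have
$$\tau_j-\tau_{j-1}\le\frac1{\sqrt{j-1}}\le\frac{2\sqrt{j-1}}j\le\tau_j\theta_{j-1},$$
so $\tau_je_{j-1}\le\tau_{j-1}E_{j-1}$. Multiplying (14) by $\tau_j$ gives
$$\tau_jE_j+\frac{\rho_j^2}2\left(\|m_j\|^2-\|m_{j-1}\|^2+\|u_j\|^2\right)\le\tau_{j-1}E_{j-1}+\tau_j\xi_j.$$
We sum over $2\le j\le n$, using $\rho_2^2\le5\Lambda\rho_1$, $\rho_{j+1}^2-\rho_j^2\le3\Lambda\rho_j$, $\tau_j\le\rho_j$ and the first claim. The result is
$$\tau_nE_n+\sum_{j=2}^n\rho_j^2\|u_j\|^2\le C\Lambda\Delta_0.$$
The second claim follows, because $G_1=m_1$, $\tau_j\|G_j\|\le\tau_j\|m_j\|+\rho_j\|u_j\|$ and $\tau_j^2\le4\Lambda\rho_j$. □

**Theorem 3.2** *Let Assumption 3.1 hold and let $1\le\Lambda\le\kappa^{1/5}$. Algorithm 2.2 satisfies (7) for every $N$ with $\Gamma=C_0\Lambda$, where $C_0\ge1$ is an absolute constant. It halves the error within $C(\kappa/\Lambda)^{5/8}\ln\kappa$ iterations.*

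*Proof* Since $\tau_j^2\ge j+1=\rho_j/\Lambda$, the step from $p_j$ to $c_{j+1}$ contributes at most
$$2\rho_j\|m_j\|\|G_j\|\le\tau_j^2\|G_j\|^2+\Lambda\rho_j\|m_j\|^2$$
to (7). Lemmas 3.4 and 3.5 now give the first assertion.

Let $n=\lceil C_1\sqrt{\kappa/\Lambda}\rceil$. By Lemma 3.5, some $j\in(n/2,n]$ has $\|m_j\|^2\le12\Delta_0/(\Lambda n^2)$. Because $\Lambda\le\kappa^{1/5}$, we have $\tau_j\ge\sqrt{n/2}\ge\Lambda\sqrt{C_1/2}$, and hence $e_j\le C\Delta_0/\sqrt{C_1}$. For a large absolute constant $C_1$, Lemma 3.1 gives $f(p_j)-f^*\le\Delta_0/2$.

Finally, $\tau_n\le C\sqrt n$. By Lemma 3.4, at most $Cn^{5/4}\ln\kappa$ iterations are used. □

## 4. A worst-case test problem

The lower bound involves (7) and one further quantity, the total decrease of $f$:
$$\sum_{k<N}\left(f(x_k)-f(x_{k+1})\right)_+\le V\Delta_0, \tag{15}$$
where $t_+=\max\{t,0\}$. A monotone method satisfies (15) with $V=1$. By convexity, (7) always implies (15) with $V=\Gamma$.

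**Assumption 4.1** *The parameters satisfy $1\le V\le\Gamma\le\kappa^{1/4}V^{3/4}/140$.*

Define
$$U=\frac\kappa{60},\quad n=\left\lfloor\sqrt{U/V}\right\rfloor,\quad D=\frac Un,\quad Z=24\Gamma,\quad T=\left\lfloor\left(\frac D{2Z\sqrt n}\right)^{1/2}\right\rfloor.$$
Assumption 4.1 gives $n\ge200$ and $D/\sqrt n\ge U^{1/4}V^{3/4}\ge2Z$. In particular, $T\ge1$.

For $w\in\mathbb R$ and $z\in\mathbb R^T$, let
$$Q(w,z)=\tfrac12(w-z_1)_+^2+\tfrac12\sum_{i=1}^{T-1}(z_i-z_{i+1})^2.$$
This is Nesterov's quadratic chain [9], with a one-sided first link. The variable $x$ consists of a scalar $u$ and of $n$ blocks $(v_r,z_r)\in\mathbb R\times\mathbb R^T$. The test problem is $f=q+H$ with $x_0=0$, where
$$q(x)=-u+\frac{\|x\|^2}{24U},\qquad H(x)=\sum_{r=1}^n\left[\frac12\left(\frac{u-rD}{\sqrt n}-v_r\right)_+^2+Q\left(\frac{u-rD}{\sqrt{nT}},z_r\right)\right]. \tag{16}$$

To make progress, a method must increase $u$. Whenever $u$ passes a multiple of $D$, two new terms become active. The first makes it expensive to pass many multiples in one step. The second makes the gradient large, a little further on, for the next $T$ iterations. Under (7), a method cannot travel far while its gradient is large.

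**Lemma 4.1** *The function $f$ is $(5/\kappa)$-strongly convex and has a $5$-Lipschitz gradient. Moreover, $2U\le\Delta_0\le6U$, and $f(x)-f^*\le\Delta_0/2$ implies $u\ge U$.*

*Proof* The function $H$ is half a sum of squares of affine functions or of their positive parts. By $(a-b)^2\le2a^2+2b^2$, the squares of their linear parts sum to at most $4\|x\|^2$. Hence $H$ is convex with a $4$-Lipschitz gradient. The Hessian of $q$ is $(5/\kappa)I$.

We have $f(0)=0$ and $f\ge q\ge-6U$. Now take $u=4U$, $v_r=(u-rD)/\sqrt n$, and all entries of $z_r$ equal to $(u-rD)/\sqrt{nT}$. Then $H=0$ and $\|x\|^2\le3u^2$, so $f^*\le-2U$.

The last claim follows from $-u\le f(x)\le f^*/2\le-U$. □

**Lemma 4.2** *If $\|\nabla H(x)\|\le2Z$, then $H(x)\le D^2/(2n)$. If, in addition, the last entry of $z_r$ is zero, then $u\le(r+1)D$.*

*Proof* Put $t_0=(w-z_1)_+$, $t_i=z_i-z_{i+1}$ for $0<i<T$, and $t_T=0$. Then $\partial Q/\partial z_i=t_i-t_{i-1}$, so $|t_i|\le\sqrt T\|\nabla_zQ\|$ for all $i$. Consequently,
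$$Q\le\tfrac12T^2\|\nabla_zQ\|^2,\qquad w-z_T\le\sum_{i<T}t_i\le T^{3/2}\|\nabla_zQ\|.$$
The terms in $v_r$ are chains of length one. The first inequality therefore gives $H\le2Z^2T^2$. The second gives $u-rD\le2ZT^2\sqrt n$ when the last entry of $z_r$ is zero. Both claims follow from $2ZT^2\le D/\sqrt n$. □

Below, $u_k$ denotes the first coordinate of $x_k$.

**Lemma 4.3** *Let (6) hold, and suppose that $u_i\le rD$ for all $i\le j$. Then $v_r$ vanishes at $x_{j+1}$, and the last entry of $z_r$ vanishes at $x_0,\dots,x_{j+T}$.*

*Proof* If block $r$ of $x$ is zero and $u\le rD$, then block $r$ of $g(x)$ is zero. By induction, this block vanishes at $x_0,\dots,x_{j+1}$. If only the first $l$ entries of $z_r$ can be nonzero, then only the first $l+1$ entries of $\nabla_{z_r}f$ can be nonzero. Each later iteration therefore adds at most one entry. □

**Theorem 4.1** *Let Assumption 4.1 hold, and let $f$ be given by (16). If $x_0=0,x_1,\dots,x_N$ satisfy (6), (7) and (15), and $f(x_N)-f^*\le\Delta_0/2$, then*
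$$N\ge10^{-5}\,\kappa^{5/8}\,V^{-1/8}\,\Gamma^{-1/2}.$$

*Proof* By (15), $f(x_k)\le f(x_N)+V\Delta_0\le6VU$ for all $k\le N$. The iterates thus lie in the convex set $\{q\le6VU\}$, and
$$\|\nabla q\|^2=\frac{q+6U}{6U}\le2V\ \text{ on this set},\qquad H(x_k)\le12VU. \tag{17}$$

Call an index $k$ *flat* if $\|g_k\|\le Z$, and *steep* otherwise. The index $0$ is flat, since $\|g_0\|=1$. By (17), $\|\nabla H(x_k)\|\le2Z$ at every flat index, so Lemma 4.2 applies there. Define
$$R_k=\min\Big\{U,\max_{j\le k}u_j\Big\},\qquad P_k=\sum_{j<k,\ j\text{ steep}}\|s_j\|,$$
with $R_k=P_k=0$ for $k\le0$. Lemma 4.1 and (7) give
$$R_N=U,\qquad P_N\le\Gamma\Delta_0/Z\le U/4. \tag{18}$$

*Step 1: progress before a flat index.* We claim that, for every flat $k$,
$$R_k\le R_{k-T}+2D+P_k-P_{k-T}. \tag{19}$$
We may assume that $R_{k-T}<U$. Let $r\ge1$ be the least integer with $rD\ge R_{k-T}$. By Lemma 4.3, the last entry of $z_r$ vanishes at $x_0,\dots,x_k$. By Lemma 4.2, every flat $i\le k$ then has $u_i\le(r+1)D\le R_{k-T}+2D$.

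For $j\ge0$ in $(k-T,k]$, let $i$ be the first flat index with $i\ge j$. Then $u_j\le u_i+P_i-P_j$, which proves (19).

*Step 2: progress in one iteration.* For every $i<N$,
$$R_{i+1}\le R_i+D+\sqrt{2nH(x_{i+1})}. \tag{20}$$
Indeed, suppose that $R_{i+1}>R_i$, and let $r\ge1$ be the least integer with $rD\ge R_i$. By Lemma 4.3, $v_r=0$ at $x_{i+1}$. Thus $H(x_{i+1})\ge(u_{i+1}-rD)_+^2/(2n)$, and (20) follows.

*Step 3: dividing the run.* Put $k_1=N$. Given $k_l\ge0$, let $i_l$ be the last flat index not exceeding $k_l$, and put $k_{l+1}=i_l-T$. Let $M$ be the last $l$ with $k_l\ge0$. Then
$$N\ge(M-1)T. \tag{21}$$
Set $h_l=H(x_{i_l+1})$ if $i_l<k_l$, and $h_l=0$ otherwise. All indices in $(i_l,k_l]$ are steep. Hence (19) and (20) give
$$R_{k_l}-R_{k_{l+1}}\le3D+\sqrt{2nh_l}+P_{k_l}-P_{k_{l+1}}.$$
Summing over $l$, and using (18) and the Cauchy–Schwarz inequality, we obtain
$$\frac{3U}4\le3MD+\Big(2nM\sum_{l\le M}h_l\Big)^{1/2}. \tag{22}$$

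*Step 4: bounding the sum of the $h_l$.* Suppose that $M\le n/100$. When $i_l<k_l$, let $j_l$ be the first flat index after $i_l$, or $N$ if there is none. Since $H=f-q$, (17) gives
$$h_l\le H(x_{j_l})+f(x_{i_l+1})-f(x_{j_l})+\sqrt{2V}\left(P_{j_l}-P_{i_l+1}\right).$$
The index ranges $[i_l+1,j_l)$ are disjoint, and at most one $j_l$ is steep. Lemma 4.2, together with (15), (17) and (18), therefore yields
$$\sum_{l\le M}h_l\le\frac{MD^2}{2n}+12VU+6VU+\frac{\sqrt{2V}\,U}4\le21VU.$$
Here we used $D^2\le4VU$. Since $V\le U/n^2$, inequality (22) now implies
$$\frac34\le\frac{3M}n+\sqrt{\frac{42M}n}\le0.03+\sqrt{0.42}<\frac34,$$
which is impossible.

Thus $M>n/100$, and (21) gives $N\ge nT/200$. The theorem follows from
$$n\ge\tfrac12\sqrt{U/V},\qquad T\ge\tfrac12\left(\frac{U^{1/4}V^{3/4}}{48\Gamma}\right)^{1/2}.\qquad\square$$

Taking $V=1$ and $\Gamma=1/(\delta\gamma)$ gives our main conclusion.

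**Corollary 4.1** *Let $\delta\gamma\kappa^{1/4}\ge140$. There are a smooth strongly convex function with $L/\mu=\kappa$, in dimension $O(\kappa^{5/8})$, and a starting point with the following property. Every line search method satisfying (2), (5) and (6) needs at least*
$$10^{-5}\sqrt{\delta\gamma}\,\kappa^{5/8}$$
*iterations to halve the error.*

Taking $V=\Gamma$, and applying Theorem 3.2 with $\Lambda=\Gamma/C_0$, shows that the exponent $5/8$ is exact under (7).

**Corollary 4.2** *Let $\kappa$ be sufficiently large and $C_0\le\Gamma\le\kappa^{1/5}$. Among methods satisfying (6) and (7), the optimal worst-case number of iterations to halve the error, over all dimensions, is $\Omega((\kappa/\Gamma)^{5/8})$ and $O((\kappa/\Gamma)^{5/8}\ln\kappa)$.*

*Remark 4.1* Fix $\delta$ and $\sigma$. By Corollary 4.1, a halving time of order $\sqrt\kappa\ln^p\kappa$ requires $\gamma=O(\kappa^{-1/4}\ln^{2p}\kappa)$. By Theorem 3.1, the value $\gamma=\kappa^{-1/4}/8$ allows $p=2$. Up to logarithms, $\kappa^{-1/4}$ is therefore the strongest angle safeguard compatible with acceleration.

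*Remark 4.2* Corollary 4.1 covers every two-term or three-term conjugate gradient method that takes Armijo or Wolfe steps and restarts along $-g_k$ when (5) fails. This holds whatever its parameters are, so it includes the method of [5] once such a test is added.

It also covers Armijo steps along $d_k=-B_kg_k$, with $B_k$ symmetric positive definite, whenever (6) holds. The cosine is then at least $\operatorname{cond}(B_k)^{-1/2}$. Such a method can have halving time $O(\sqrt\kappa)$ only if it allows $\operatorname{cond}(B_k)$ to reach the order $\sqrt\kappa$.

*Remark 4.3* Fix $\delta$ and $\gamma$, and choose $\kappa$ to be a large multiple of $N^{8/5}$. Corollary 4.1 then gives a smooth convex function on which all these methods satisfy
$$f(x_N)-f^*\ge c\,L\|x_0-x^*\|^2/N^{8/5},$$
where $c>0$ depends only on $\delta\gamma$. The rate $O(N^{-2})$ is thus excluded as well.

## 5. Conclusion

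For directions formed from the gradients at the iterates, a fixed angle condition together with the Armijo condition costs a polynomial factor in $\kappa$. No choice of conjugate parameters, additional terms or restarts avoids this loss. Under the summed condition (7) with a sufficiently large fixed $\Gamma$, the exact exponent is $5/8$. Weakening the angle safeguard to the order $\kappa^{-1/4}$ restores the exponent $1/2$, and three-term directions with standard Wolfe steps suffice for this.

Two questions are not settled here. For the pointwise conditions (2) and (5) with small fixed $\gamma$, we have only placed the optimal exponent between $5/8$ and $2/3$. Also, the lower bound does not apply to methods for which (7) is not guaranteed. This leaves open the algorithm of [5] without an angle test, and exact line searches whose steps violate (2).

## References

[1] Hestenes MR, Stiefel E. Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bureau Stand. 1952;49:409–436.

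[2] Hager WW, Zhang H. A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM J. Optim. 2005;16:170–192.

[3] Zhang L, Zhou W, Li DH. A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. IMA J. Numer. Anal. 2006;26:629–640.

[4] Andrei N. A simple three-term conjugate gradient algorithm for unconstrained optimization. J. Comput. Appl. Math. 2013;241:19–29.

[5] Deng S, Wan Z. An improved three-term conjugate gradient algorithm for solving unconstrained optimization problems. Optimization. 2014. doi:10.1080/02331934.2014.984706.

[6] Dai YH, Liao LZ. New conjugacy conditions and related nonlinear conjugate gradient methods. Appl. Math. Optim. 2001;43:87–101.

[7] Nocedal J. Theory of algorithms for unconstrained optimization. Acta Numer. 1992;1:199–242.

[8] Chan-Renous-Legoubin R, Royer CW. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim. 2022;10:100044.

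[9] Nesterov Y. Introductory lectures on convex optimization. Boston: Kluwer; 2004.

[10] Das Gupta S, Freund RM, Sun XA, Taylor A. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

[11] Karimi S, Vavasis S. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613.

[12] Goujaud B, Taylor A, Dieuleveut A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[13] Ma J, Zhang J. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.

[14] Kuruzov I, Dorofeev I, Gasnikov A. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.

[15] Absil PA, Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 2005;16:531–547.

[16] Wolfe P. A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Study. 1975;3:145–173.

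[17] Kiwiel KC. An aggregate subgradient method for nonsmooth convex minimization. Math. Program. 1983;27:320–341.

[18] Drusvyatskiy D, Fazel M, Roy S. An optimal first order method based on optimal quadratic averaging. SIAM J. Optim. 2018;28:251–271.

[19] Güler O. New proximal point algorithms for convex minimization. SIAM J. Optim. 1992;2:649–664.

[20] Lin H, Mairal J, Harchaoui Z. A universal catalyst for first-order optimization. Adv. Neural Inf. Process. Syst. 2015;28.

[21] Tseng P. On accelerated proximal gradient methods for convex-concave optimization. Technical report, University of Washington; 2008.
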